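# Approximate Eigenvalue Decompositions with Householder Reflectors: An Asymptotic 5/2 Power Law, up to Logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symmetric matrix is easy to invert or exponentiate once it is written as a diagonal matrix conjugated by Householder reflectors. We ask how accurate such a factorization can be when only $h$ reflectors are available in dimension $n$. For fixed $\beta=1-h/n$ and $n\to\infty$, we show that the worst-case relative Frobenius error is of order $\beta^{5/2}$, up to powers of $\log(e/\beta)$. Gaussian symmetric matrices attain this order with high probability. The known guarantees, based on truncating the spectrum, are $\beta^{1/2}$ in the worst case and of order $\beta^{3/2}$ in the Gaussian case. We also show that $h\le n/2$ reflectors always capture a fraction $2h/n-O((h/n)^{3/2})$ of the squared norm, and that the constant 2 is optimal.

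## I. Introduction

Structured factorizations trade accuracy for a smaller number of parameters. For low-rank approximation, this trade-off can be read off the singular values. For factorizations built from elementary orthonormal transformations, much less is known.

Products of a few Householder reflectors were used to learn sparsifying transforms in [2]. Rusu [1] proposed approximating a symmetric $S\in\mathbb R^{n\times n}$ by $Q\Lambda Q^T$, where $\Lambda$ is diagonal and $Q$ is a product of $h$ reflectors. Later work gave error bounds for orthonormal targets [3] and studied similar factorizations with Givens-type factors [4].

For symmetric targets, the best guarantee we know of comes from the proof of [1, Result 4], where each reflector extracts one eigenpair. With $\beta=1-h/n$, this gives relative error at most $\beta^{1/2}$ for every $S$. It gives order $\beta^{3/2}$ for Gaussian $S$, since the semicircle density is positive at zero. The iterative algorithm of [1] improves on this only modestly in the experiments reported there.

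In this paper we ask what the best possible accuracy is. Let $\varepsilon_{n,h}$ be the optimal relative Frobenius error for the worst $S$. For fixed $\beta\in(0,1)$, $h=n-\lceil\beta n\rceil$ and $L=\log(e/\beta)$, we prove
$$
c\,\beta^{5/2}L^{-2}\le\liminf_{n\to\infty}\varepsilon_{n,h}\le\limsup_{n\to\infty}\varepsilon_{n,h}\le C\beta^{5/2}L. \tag{1}
$$
Here and below, $c$ and $C$ are positive absolute constants. The lower bound holds for Gaussian matrices, so for them extracting eigenpairs misses the optimum by a full power of $\beta$, up to logarithms. Statement (1) concerns the expressive power of the factorization and is informative when $h/n$ is large. For small $h/n$, where the factorization is also fast to apply, we find the sharp first-order term of $\varepsilon_{n,h}^2$. It is twice the one given by truncation.

The upper bound in (1) uses small rotations among eigenvectors with nearby eigenvalues to remove many reflectors at once. The parameter count behind it resembles Ledermann's bound in factor analysis [5]. Its main estimate is a restricted isometry of the kind used in matrix completion [6], which we prove by sorting words according to their end letters, following Haagerup [7]. The lower bound uses Dudley's chaining method [8].

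Section II fixes notation and treats small $h/n$. Sections III and IV prove the upper and lower bounds in (1).

## II. Approximations of symmetric matrices

### A. The factorization

We write $\tau=\operatorname{tr}/n$, $\langle A,B\rangle=\tau(A^*B)$, $\|A\|_\tau=\langle A,A\rangle^{1/2}$ and $\operatorname{rk}=\operatorname{rank}/n$. The operator and nuclear norms are $\|\cdot\|$ and $\|\cdot\|_1$. The Frobenius norm of the off-diagonal part of $A$ is $\operatorname{off}(A)$.

The products of at most $h$ reflectors form the set $\mathcal H_h=\{Q\in O(n):\operatorname{rank}(Q-I)\le h\}$ [9]. Define
$$
\varepsilon_h(S)=\min_{Q\in\mathcal H_h,\ \Lambda\text{ diagonal}}\frac{\|S-Q\Lambda Q^T\|_F}{\|S\|_F},\qquad \varepsilon_{n,h}=\sup_{S\ne0}\varepsilon_h(S).
$$
The diagonal sign matrix $D$ allowed in [1] changes nothing, because $DQ\Lambda Q^TD=(DQD)\Lambda(DQD)^T$.

Let $S=U\Theta U^T$, with the eigenvalues in $\Theta$ in increasing order. For $V\in O(n)$ and a permutation matrix $\Pi$, put $Q=UV\Pi^T$ and $\Lambda=\Pi\Theta\Pi^T$. Then
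$$
\|S-Q\Lambda Q^T\|_\tau=\|[\Theta,V]\|_\tau,\qquad Q-I=U(V-U^T\Pi)\Pi^T. \tag{2}
$$
By the Hoffman–Wielandt inequality [10], replacing an arbitrary $\Lambda$ by a suitable $\Pi\Theta\Pi^T$ at most doubles the error.

### B. The accuracy with few reflectors

**Result 1.** For $1\le h\le n/2$ and $\alpha=h/n$,
$$\varepsilon_{n,h}^2\le1-2\alpha+C\alpha^{3/2}.$$
For fixed $0<\alpha\le1/8$ and $h=\lfloor\alpha n\rfloor$,
$$\liminf_{n\to\infty}\varepsilon_{n,h}^2\ge1-2\alpha-C\alpha^{4/3}\log(1/\alpha).$$

*Proof.* Normalize $\|S\|_F^2=n$. Then $\varepsilon_h(S)^2=1-g/n$, where $g=\max_{Q\in\mathcal H_h}\|\operatorname{diag}(Q^TSQ)\|_F^2$. Recall from Householder QR that $h$ reflectors map any orthonormal $h$-frame to any other, while fixing all vectors orthogonal to both frames.

Write $S=S_0+S_1$, where $S_1$ contains the $h$ eigenvalues of largest modulus. If $\|S_1\|_F^2\ge2h$ or $\|\operatorname{diag}S\|_F^2\ge2h$, then $g\ge2h$. Assume that neither holds, so that $\|S_0\|^2\le2$.

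Choose $h$ disjoint pairs $(i_t,j_t)$ and signs $\nu_t$ uniformly at random. Let $X$ and $Y$ have columns $(e_{i_t}-\nu_te_{j_t})/\sqrt2$ and $(e_{i_t}+\nu_te_{j_t})/\sqrt2$. As in block tridiagonalization, take a polar decomposition
$$
(I-XX^T)SX=Y'\Gamma^{1/2},\qquad\Gamma=X^TS^2X-(X^TSX)^2,
$$
where $Y'$ has orthonormal columns orthogonal to $X$. Some $Q\in\mathcal H_h$ fixes $X$ and maps $Y$ to $Y'$. The diagonal entries of $Q^TSQ$ at $i_t$ and $j_t$ then differ by $2(\Gamma^{1/2})_{tt}$.

Put $\Delta=\operatorname{diag}(X^TS_0^2X)$. The Powers–Størmer inequality $\|\Gamma^{1/2}-\Delta^{1/2}\|_F^2\le\|\Gamma-\Delta\|_1$ [11] gives
$$
g\ge2\operatorname{tr}\Gamma-2\operatorname{off}(\Gamma^{1/2})^2\ge2\operatorname{tr}\Gamma-2\|\Gamma-\Delta\|_1 .
$$
We have $\mathbb EXX^T=\alpha I$. A given index is selected with probability $2\alpha$, and two given indices with probability at most $4\alpha^2$. Hence
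$$
\mathbb E\|X^TSX\|_F^2\le8\alpha h,\quad \mathbb E\operatorname{off}(X^TS_0^2X)^2\le8\alpha h,\quad\mathbb E\|S_1X\|_F^2\le2\alpha h.
$$
Thus $\mathbb E\operatorname{tr}\Gamma\ge h-8\alpha h$ and $\mathbb E\|\Gamma-\Delta\|_1\le(\sqrt{8\alpha}+10\alpha)h$, which proves the first claim.

For the second claim, let $S$ have Haar eigenvectors and eigenvalues $\pm1$, with $|\operatorname{tr}S|\le1$. Put $\gamma=4\alpha^{2/3}$. With probability tending to one, $\|\operatorname{diag}S\|_F^2=o(n)$, and every principal submatrix of order at most $\gamma n$ has norm at most $C\sqrt{\gamma\log(e/\gamma)}$. The latter follows from concentration of $x^TSx$ on the sphere and a union bound over nets of sparse vectors.

For $Q\in\mathcal H_h$, the matrix $B=Q^TSQ-S$ has rank at most $2h$ and norm at most 2, so $\sum_i|B_{ii}|\le4h$. Hence at most $\gamma n$ indices satisfy $|B_{ii}|>\alpha^{1/3}$. On these indices, the principal submatrix of $Q^TSQ$ is a contraction that differs from that of $S$ by rank at most $2h$. They therefore contribute at most $2h+C\gamma^2\log(e/\gamma)\,n$ to $g$. The other indices contribute at most $8\alpha^{1/3}h+o(n)$. ∎

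## III. Bound on the worst-case accuracy

The following heuristic explains the exponent. By (2), we want a matrix $V$ that nearly commutes with $\Theta$ and agrees with $U^T\Pi$ on $\beta n$ dimensions. Moving the $\beta n$ eigenvalues of a typical orthonormal matrix that are nearest to 1 onto 1 takes a correction of $\tau$-norm $\beta^{3/2}$. This imposes about $\beta^2n^2$ equations. Block diagonal corrections with blocks of size $\eta n$ have enough parameters when $\eta\approx\beta^2$. Restricting to them multiplies the norm by $\eta^{-1/2}$, and taking the commutator with $\Theta$ multiplies it by $\eta$. The product is $\beta^{5/2}$.

### A. The proposed construction

Fix a sequence $S_n=U_n\Theta_nU_n^T$ with $\|S_n\|_\tau=1$. We may pass to subsequences throughout. Set
$$
r=\lfloor(A\beta^2L^2)^{-1}\rfloor,\qquad\eta=\frac1{4r},\qquad\gamma=\frac\eta4,
$$
where $A$ is a large absolute constant and $\beta$ is below a small absolute constant depending on $A$.

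Divide the indices into $4r$ consecutive *coarse* blocks of equal size. Subdivide these into a total of $R$ equal *fine* blocks, with coordinate projections $q_1,\dots,q_R$. Fewer than $R$ indices are left over. All block diagonal rotations below fix them, and they do not affect any limit.

The *oscillation* of a block is the range of its eigenvalues. At most $n/t^2$ eigenvalues exceed $t$ in modulus, and they lie at the two ends of the list. This has two consequences.

- Take $t=2$. At most $r+3$ coarse blocks meet these eigenvalues, and at most $r$ others have oscillation above $4/r$. We can therefore select $r$ coarse blocks of oscillation at most $16\eta$. Call their projections $p_1,\dots,p_r$.
- Take $t=R^{1/3}$. At most $R^{1/3}+3+2R^{1/3}\beta^{-3}$ fine blocks have oscillation above $\beta^3$. Fix $R$ so large that this number is at most $\beta R$.

Next choose permutations $\Pi_n$ such that $v_n=U_n^T\Pi_n$ satisfies
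$$
\tau(q_iv_nq_jv_n^T)\to R^{-2}\quad\text{for all }i,j. \tag{3}
$$
A uniformly random permutation works. Indeed, the left side is $1/n$ times the sum of a random sample of about $n/R$ diagonal entries of $U_nq_iU_n^T$, so its variance is $O(1/n)$.

Finally, let $d_n$ be block diagonal, with independent Haar orthogonal matrices on the fine blocks. Pass to a subsequence along which the joint moments of the $R^2$ blocks of $v_n$ converge. Independent Haar orthogonal matrices are almost surely asymptotically free Haar unitaries, free from any such bounded deterministic family [12]. Fix a realization with this property.

We take the limit in the tracial ultraproduct of the matrix algebras along a free ultrafilter $\omega$. Its elements are norm-bounded sequences, modulo those with $\lim_\omega\|\cdot\|_\tau=0$. There, $\operatorname{rk}$ means the trace of the support projection, and an element is *real* if it has real representatives.

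Define the algebras
$$\mathcal B=\operatorname{span}\{q_i\},\qquad\mathcal N=W^*(\mathcal B,v),\qquad\mathcal M=W^*(\mathcal N,d).$$
Let $E$ be the trace-preserving conditional expectation onto $\mathcal B$. The element $d$ commutes with $\mathcal B$, and (3) says that
$$
E(vbv^*)=E(v^*bv)=\tau(b)\qquad(b\in\mathcal B). \tag{4}
$$

A *reduced word* of length $\ell\geq 0$ is a product $x_0d^{\nu_1}x_1\cdots d^{\nu_\ell}x_\ell$ with $x_i\in\mathcal N$ and $\nu_i=\pm1$, such that $E(x_i)=0$ whenever $\nu_i\ne\nu_{i+1}$. Expanding in blocks and using freeness shows that reduced words of positive length have trace zero. This gives the usual normal form of an HNN extension [13]:

- Reduced words span a dense subspace of $L^2(\mathcal M)$.
- Words with different sign patterns are orthogonal.
- Words with the same pattern satisfy
$$
\langle\xi,\tilde\xi\rangle=\tau\big(x_\ell^*E(\cdots E(x_1^*E(x_0^*\tilde x_0)\tilde x_1)\cdots)\tilde x_\ell\big). \tag{5}
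$$

In particular, $u=vd$ is a Haar unitary, meaning that its spectral measure is uniform on the circle.

### B. A restricted isometry

Let $\mathcal P(Z)=\sum_{i=1}^rp_iZp_i$. This is an orthogonal projection on $L^2(\mathcal M)$. We show that it multiplies inner products by nearly $\gamma$ on traceless elements that are concentrated on a small part of the spectrum of $u$.

**Result 2.** Let $w$ be a self-adjoint function of $u$ with $\|w\|\le M$ and $\|w\|_\tau\le m$. Suppose that
$$\kappa:=\frac mM+\frac{m^2}{M^2\sqrt\eta}\le1.$$
If $Y=wY_0w$ and $Z=wZ_0w$ are traceless elements of $\mathcal M$, then
$$
|\gamma^{-1}\langle Y,\mathcal PZ\rangle-\langle Y,Z\rangle|\le C\kappa M^4\|Y_0\|_\tau\|Z_0\|_\tau.
$$

*Proof.* For $k\ge1$, let $\mathcal L_{\pm k}$ be the closed span of the reduced words that begin with $u^{\pm k}$. Let $\mathcal X=(\mathcal L_1\oplus\mathcal L_{-1})^\perp$. By (5), $\mathcal X$ is spanned by $\mathcal N$ and the *blocked* words. These are the reduced words of positive length with either $\nu_1=1$ and $E(v^*x_0)=0$, or $\nu_1=-1$ and $E(x_0)=0$.

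We have $u^{\pm1}\mathcal L_{\pm k}=\mathcal L_{\pm(k+1)}$ and $u\mathcal L_{-1}^\perp=\mathcal L_1$. Words in $\mathcal L_{\pm k}$ have length at least $k$. It follows that
$$
L^2(\mathcal M)=\bigoplus_{s\in\mathbb Z}u^s\mathcal X.
$$
Let $P_k$ project onto the summands with $|s|\le k$, so that $\ker P_k=\mathcal L_{k+1}\oplus\mathcal L_{-k-1}$. Let $\lambda$ be left multiplication by $w$. Primes denote mirror images under $\xi\mapsto\xi^*$, so $\lambda'$ is right multiplication by $w$. Finally, put $\mathcal A=L^2(W^*(u))$. Since $1\in\mathcal X$, all these operators preserve $\mathcal A$ and $\mathcal A^\perp$.

We need four facts.

(i) $\|P_k\lambda\|\le\sqrt{2k+1}\,m$, and likewise $\|P'_k\lambda'\|\le\sqrt{2k+1}\,m$. Indeed, the compression of $\lambda^2$ to each $u^s\mathcal X$ is the scalar $\tau(w^2)$.

(ii) For $\xi,\zeta\in\ker P_1$ and $b\in\mathcal B$, we have $\langle\xi,b\zeta\rangle=\tau(b)\langle\xi,\zeta\rangle$. This follows from (4) and (5). Since $\ker P_1$ is invariant under right multiplication by $\mathcal B$, we obtain
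$$
\langle\xi,\mathcal P\zeta\rangle=\eta\langle\xi,\zeta p\rangle,\qquad p=\textstyle\sum_ip_i. \tag{6}
$$
Thus $\mathcal P$ has norm at most $\sqrt\eta$ on $\ker P_1$, and by symmetry on $\ker P_1'$.

(iii) $P_1\lambda'=P_1\lambda'P_2$ on $\mathcal A^\perp$. Left and right multiplications commute, so it suffices to show that $\xi u^t\in\operatorname{ran}P_1$ for all $\xi\in\mathcal X\ominus\mathbb C1$ and $t\in\mathbb Z$.

Suppose first that $\xi=y\in\mathcal N$ is traceless. By (5), the inner product of $yu^t$ with a word in $\mathcal L_{\pm2}$ either vanishes because the patterns differ, or contains the factor $E(v^*E(v^*yv)v)$ or $E(vE(y)v^*)$. Both factors equal $\tau(y)=0$ by (4).

Now let $\xi$ be blocked, and reduce $\xi u^t$ one cancellation at a time. The outcome is a sum of blocked words and at most one term $yu^{t'}$ with $y\in\mathcal N$. Blocked words are orthogonal to $\mathcal A$, and so is $\xi u^t$. Hence $\tau(y)=0$, and the first case applies.

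(iv) $P_1'P_1=P_1'P_1P_3'$. All these projections preserve word length. On lengths at most 3, $P_3'$ is the identity. On longer words, $P_1$ acts on $x_0,x_1$ and $P_1'$ acts on $x_{\ell-1},x_\ell$, so the two commute.

Normalize $\|Y_0\|_\tau=\|Z_0\|_\tau=1$. Then $\|Z\|_\tau\le M^2$. By (i), both $P_1Z$ and $P_1'Z$ have norm at most $\sqrt3Mm$. Write $Z=Z_{\mathcal A}+Z_\perp$ along $\mathcal A\oplus\mathcal A^\perp$. Facts (iii), (iv) and (i) give
$$
\|P_1'P_1Z_\perp\|_\tau=\|P_1'P_1(P_3'\lambda')(P_2\lambda)(Z_0)_\perp\|_\tau\le6m^2 .
$$
The remaining part $(1-P_1')P_1Z_\perp$ lies in $\ker P_1'$, where (ii) applies. Since $\tau(Z)=0$, the element $P_1Z_{\mathcal A}$ is a combination of $u$ and $u^{-1}$, and $\|\mathcal Pu^{\pm1}\|_\tau^2=\gamma$ by (4). Altogether,
$$
\|\mathcal PP_1Z\|_\tau\le C(\sqrt\eta Mm+m^2)=C\kappa\sqrt\eta M^2 .
$$
The same bounds hold for $Y$. Apply (6) to $(1-P_1)Y$ and $(1-P_1)Z$ to get
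$$
\langle Y,\mathcal PZ\rangle=\langle\mathcal PY,\mathcal PZ\rangle=\eta\langle Y,Zp\rangle+O(\kappa\eta M^4).
$$
Finally, $\tau(p)=1/4$. The mirror image of (ii), applied to $(1-P_1')Y$ and $(1-P_1')Z$, gives $\langle Y,Zp\rangle=\frac14\langle Y,Z\rangle+O(\kappa M^4)$. ∎

### C. The approximation error

**Result 3.** For fixed $\beta\in(0,1)$ and $h=n-\lceil\beta n\rceil$,
$$\limsup_{n\to\infty}\varepsilon_{n,h}\le C\beta^{5/2}L.$$

*Proof.* Since $\varepsilon_{n,h}\le1$, we may assume that $\beta$ is small and use the construction above. Let $\mathcal S$ be the space of real skew-adjoint elements of $\mathcal M$, all of which are traceless. Write $\operatorname{cay}(K)=(1+K)(1-K)^{-1}$.

*Step 1: a spectral gap.* Put $a=12\pi\beta$. Let $f$ be the spectral projection of $u=e^{i\theta}$ for $|\theta|\le a$, so that $\tau(f)=12\beta$. Define $H\in\mathcal S$ as a function of $u$ by
$$
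H=\begin{cases}i\operatorname{sign}\theta&\text{if }a<|\theta|<5a/4\text{ or }|\theta|>\pi-a/4,\\ i\tan(\theta/2)&\text{otherwise.}\end{cases}
$$
Then $\operatorname{rk}(u-\operatorname{cay}H)\le6\beta$.

Let $w$ equal $a^{-1/2}$ on $f$ and $|H|^{-1/2}$ on $1-f$. It is real, positive and invertible, with $\|w\|^2\le2/a$ and $\|w\|_\tau^2\le CL$. Use the subscripts 1 and 2 for blocks with respect to $f$ and $1-f$. The element $J=wHw$ is block diagonal, $\|J_{11}\|\le1$, and $J_{22}$ is unitary.

*Step 2: block diagonal corrections.* For $Z=fZf\in\mathcal S$, define the linear maps
$$
K(Z)=a\gamma^{-1}\mathcal P(Z),\qquad G(Z)=wK(Z)w-Z.
$$
Apply Result 2 with $M^2=2/a$ and $m^2=CL$, so that $\kappa\le C(\sqrt{\beta L}+A^{-1/2})$. Since $Z=a\,wZw$, testing against $Y_0=G(Z)$ gives
$$
\|G(Z)\|_\tau\le C\kappa\|Z\|_\tau\le\tfrac18\|Z\|_\tau \tag{7}
$$
for large $A$ and small $\beta$. Moreover,
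$$
\|K(Z)\|_\tau^2=a^2\gamma^{-1}\langle Z,Z+G(Z)\rangle\le2a^2\gamma^{-1}\|Z\|_\tau^2. \tag{8}
$$

*Step 3: a fixed point.* Obtain $\hat G\in\mathcal S$ by clipping the spectrum of $G=G(Z)$ to $i[-\frac12,\frac12]$. Clipping is the nearest-point projection onto an operator-norm ball, so it is 1-Lipschitz in $\|\cdot\|_\tau$. Also, $\operatorname{rk}(G-\hat G)\le4\|G\|_\tau^2$.

On the set $\{Z=fZf\in\mathcal S:\|Z\|\le2\}$, which is complete in $\|\cdot\|_\tau$, consider the map
$$
Z\longmapsto J_{11}-\hat G_{11}-\hat G_{12}(J_{22}-\hat G_{22})^{-1}\hat G_{21}.
$$
The inverse has norm at most 2, so the map preserves the set. The right side is 4-Lipschitz in $\hat G$, because each of the four occurrences of $\hat G$ contributes at most 1. By (7), the map is a contraction.

At its fixed point, the Schur complement of the invertible $(2,2)$ block of $J-Z-\hat G$ vanishes. Hence $\operatorname{rk}(J-Z-\hat G)=1-12\beta$. Also $\|Z\|_\tau^2\le4\tau(f)=48\beta$, so $\operatorname{rk}(G-\hat G)\le3\beta$.

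Put $K=K(Z)$. Then $w(H-K)w=J-Z-G$, and therefore $\operatorname{rk}(H-K)\le1-9\beta$. Since
$$\operatorname{cay}H-\operatorname{cay}K=2(1-H)^{-1}(H-K)(1-K)^{-1},$$
Step 1 and (8) yield
$$
\operatorname{rk}(u-\operatorname{cay}K)\le1-3\beta,\qquad\|K\|_\tau\le C\beta^{3/2}\eta^{-1/2}. \tag{9}
$$

*Step 4: back to matrices.* Represent $K$ by real skew-symmetric matrices $K_n$ supported on the selected coarse blocks. Obtain $\tilde d_n$ from $d_n$ by using the identity on the fine blocks of oscillation above $\beta^3$. This changes $d_n$ by normalized rank at most $\beta$. For $V_n=\operatorname{cay}(K_n)\tilde d_n^{\,T}$,
$$
\|[\Theta_n,V_n]\|_\tau\le2\|[\Theta_n,K_n]\|_\tau+\beta^3\le32\eta\|K_n\|_\tau+\beta^3 .
$$
By (9), the limit of the right side along $\omega$ is at most $C\beta^{3/2}\sqrt\eta+\beta^3\le C\beta^{5/2}L$.

Define $Q_n=U_nV_n\Pi_n^T$. By (2), $Q_n-I$ has the same singular values as $\operatorname{cay}(K_n)-v_n\tilde d_n$. By (9), the limit of the latter has $\operatorname{rk}\le1-2\beta$. So, for every $t>0$ and $\omega$-almost every $n$, more than $\beta n$ eigenvalues of $Q_n$ lie within $t$ of 1.

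Replace all such eigenvalues by 1. This gives a real matrix in $\mathcal H_h$ within operator distance $t$ of $Q_n$, and it increases the error in (2) by at most $2t$. Since $t$ and the sequence $S_n$ were arbitrary, the result follows. ∎

**Remark (repeated eigenvalues).** If $S_n$ has at most $r$ distinct eigenvalues, fewer than $r$ blocks of either kind have nonzero oscillation. We can then use only blocks of oscillation zero, and the commutator in Step 4 vanishes. So, for every fixed large $r$, a relative error tending to zero is achieved with $n-cn/(\sqrt r\log r)$ reflectors. Leaving one eigenspace unextracted saves only about $n/r$ reflectors when the multiplicities are equal. ∎

## IV. Bound on the accuracy for random matrices

### A. Two counting estimates

Let $T=\operatorname{diag}(i/n)_{i=1}^n$ and $\mathcal V_\delta=\{V\in O(n):\|[T,V]\|_\tau\le\delta\}$.

**Result 4.**

(a) If $\delta n\ge1$ and $0<s\le1$, then $\mathcal V_\delta$ contains a $4s$-net for $\|\cdot\|_\tau$ of size at most $\exp(C\delta n^2/s)$.

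(b) Let $W$ be Haar distributed on $O(n)$ and let $t\ge1/n$. Except with probability $e^{-t^2n^2}$, at most $50tn$ eigenvalues of $W$ lie within $t$ of 1.

*Proof.* (a) Put $q=\delta n/s$ and $m_{ij}=\max(1,|i-j|)$. For $V\in\mathcal V_\delta$, the entries with $|i-j|>q$ have total $\tau$-norm at most $s$. The remaining entries lie in an ellipsoid with semiaxes $2sq/m_{ij}\ge2s$. A $4s$-separated subset of $\mathcal V_\delta$ therefore projects to a $2s$-separated subset of this ellipsoid. Comparing volumes bounds its size by $\prod_{|i-j|\le q}(3q/m_{ij})\le e^{Cqn}$.

(b) We may assume $t<1$. On each component of $O(n)$, apart from at most two forced eigenvalues $\pm1$, the eigenvalues are $e^{\pm ix_j}$. The angles $x_j\in[0,\pi]$ form a determinantal process with kernel $\Phi(x)^T\Phi(y)$ [14, Ch. 3]. The vector $\Phi$ has at most $n/2$ components, each a sine or cosine of amplitude at most 1 and frequency at most $n/2$. Hence $\|\Phi^{(j)}\|^2\le n(n/2)^{2j}$.

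Take divided differences in the Gram determinant and apply Hadamard's inequality. The probability of at least $q$ angles in $[0,2t]$ is then at most
$$
\frac{(2tn)^q}{q!}\prod_{j=0}^{q-1}\Big(\frac{(tn)^j}{j!}\Big)^2\le\exp\big(2e\,tn(q+1)-q^2\big),
$$
where we used $x^j/j!\le e^{ex-j}$. For $q=\lceil22tn\rceil$, this is at most $e^{-q^2/2}$. Outside this event, at most $2q\le50tn$ eigenvalues lie within $t$ of 1. ∎

### B. The lower bound

**Result 5.** Fix $\beta\in(0,1)$ and let $h=n-\lceil\beta n\rceil$. Let $S=U\Theta U^T$, where $U$ is Haar distributed. Assume that the empirical law of $\Theta$ converges in probability to a law with density at most $\rho$. Then, with probability tending to one,
$$
\min_{Q\in\mathcal H_h,\ \Lambda\text{ diagonal}}\|S-Q\Lambda Q^T\|_\tau\ge c\rho^{-1}\beta^{5/2}L^{-2}.
$$

*Proof.* Let $c_1$ be a small absolute constant, on which the constants $C$ below do not depend. Put
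$$\sigma=c_1\sqrt\beta/L,\qquad\delta=c_1\sigma\beta^2/L.$$
We claim that for Haar $W$ and large $n$,
$$
\mathbb P\big(\exists V\in\mathcal V_\delta:\operatorname{rk}(V-W)\le1-\beta\big)\le\exp(-c\beta^2n^2/L). \tag{10}
$$

To see that this suffices, apply (10) to each of the $n!$ matrices $U^T\Pi$. Let $F$ be the limiting distribution function. It is $\rho$-Lipschitz, and $\|F(\Theta)-T\|\to0$ in probability. Hence $\|[T,V]\|_\tau\le\rho\|[\Theta,V]\|_\tau+o(1)$, uniformly in $V\in O(n)$. The result now follows from (2) and the sentence after it.

*Step 1: nets.* Put $k=\lceil\log_2(1/\beta)\rceil\le2L$. For $0\le j\le k$, Result 4(a) gives a $2^{2-j}\sigma$-net of $\mathcal V_\delta$ of size at most $\exp(Cc_12^j\beta^2n^2/L)$. Denote by $V_j$ a point of the $j$th net nearest to $V$.

Fix the value of $V_0$. We will bound the corresponding probability by $\exp(-c_2\beta^2n^2/L)$, with $c_2>0$ independent of $c_1$. A union bound over $V_0$ then proves (10).

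*Step 2: what a large kernel requires.* The matrix $V_0^TW$ has the same law as $OW'O^T$, where $O$ and $W'$ are independent and Haar distributed. Put $a=\beta/100$. Result 4(b) holds for $W'$ at all the scales $t=2^ia$, $i\geq0$, except with probability $CLe^{-a^2n^2}$. Fix such a $W'$ and define
$$
w=\max(|W'-I|,a)^{-1/2}.
$$
Summing over the scales gives $\tau(w^2)\le CL$, and clearly $\|w\|^2\le1/a$. Moreover, $w(W'-I)w$ is isometric on a subspace of codimension at most $\beta n/2$.

Suppose that $\operatorname{rk}(V-W)\le1-\beta$, and put $K=V_0^TV-I$. Then $wO^TKOw$ agrees with $w(W'-I)w$ on a subspace of dimension at least $\beta n$. It therefore has at least $\beta n/2$ singular values that are at least 1. Consequently,
$$
\|wO^TKOw-B\|_\tau\ge\sqrt\beta/2\quad\text{whenever }\operatorname{rk}B\le\beta/4. \tag{11}
$$

*Step 3: chaining.* Write
$$K=\tau(K)I+K_1+\dots+K_k+K_\infty,$$
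where $K_j$ and $K_\infty$ are the traceless parts of $V_0^T(V_j-V_{j-1})$ and $V_0^T(V-V_k)$. We have $\|K_j\|_\tau\le12\cdot2^{-j}\sigma$ and $\|K_\infty\|_\tau\le4\beta\sigma$. Since $I+K$ is orthogonal, $|\tau(K)|=\frac12\|K\|_\tau^2\le8\sigma^2$. The first and last terms thus contribute at most
$$8\sigma^2\sqrt{CL/a}+4\beta\sigma/a\le Cc_1\sqrt\beta$$
to $\|wO^TKOw\|_\tau$.

Fix one possible value of $K_j$. Because it is traceless, each entry of $O^TK_jO$, in any fixed orthonormal basis, has second moment at most $C\|K_j\|_F^2/n^2$. By Markov's inequality, the set of matrices $\tilde O\in O(n)$ satisfying
$$
\|w\tilde O^TK_j\tilde Ow\|_\tau\le CL\|K_j\|_\tau,\qquad\|K_j\tilde Ow\|_\tau+\|K_j^T\tilde Ow\|_\tau\le C\sqrt L\|K_j\|_\tau
$$
has Haar measure at least $0.9$. By concentration on each component of $O(n)$ [14, Ch. 5], the $\tau$-distance from $O$ to such a set exceeds $t$ with probability at most $2e^{-cn^2t^2}$.

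Take $t_j^2=2^ja\beta/(8k)$, which is at least $c2^j\beta^2/L$. For small $c_1$, we can take a union bound over all $j$ and all values of $K_j$. Except with probability $\exp(-c\beta^2n^2/L)$, every $K_j$ then has such an $\tilde O$ with $\|O-\tilde O\|_\tau\le t_j$.

Truncate the singular values of $(O-\tilde O)w$ at $2^{j/2}$. This gives
$$
Ow=\tilde Ow+X+X',\qquad\|X\|\le2^{j/2},\qquad\operatorname{rk}X'\le\frac{t_j^2}{a2^j}=\frac{\beta}{8k}.
$$
Up to a matrix with $\operatorname{rk}\le\beta/(4k)$, the product $wO^TK_jOw$ therefore equals $(\tilde Ow+X)^TK_j(\tilde Ow+X)$. The $\tau$-norm of the latter is at most $C(L+2^j)2^{-j}\sigma$.

Summing over $j$, we find $B$ with $\operatorname{rk}B\le\beta/4$ and
$$
\|wO^TKOw-B\|_\tau\le CL\sigma+Cc_1\sqrt\beta\le Cc_1\sqrt\beta.
$$
For small $c_1$, this contradicts (11). ∎

**Remark (the Gaussian case).** Let $S=(X+X^T)/\sqrt{2n}$, where $X$ has independent standard Gaussian entries. Up to scaling, this is the ensemble of [1, Result 4]. Its eigenvectors are Haar distributed, its limiting density is at most $1/\pi$, and $\|S\|_\tau\to1$ in probability. Results 3 and 5 show that, with probability tending to one,
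$$
c\beta^{5/2}L^{-2}\le\varepsilon_h(S)\le C\beta^{5/2}L .
$$
This also completes the proof of (1). ∎

## V. Conclusions

We have described the best worst-case accuracy of eigenvalue decompositions with $h$ reflectors at both ends of the range of $h/n$, in the limit of large $n$. When $h/n$ is small, a reflector is worth two eigenpairs to first order. When $h/n$ is close to one, the error follows the power $(1-h/n)^{5/2}$ up to logarithms, both in the worst case and for Gaussian matrices. Three questions remain open: closing the factor $L^3$ between the bounds in (1), making (1) uniform in $n$, and deciding whether the alternating algorithm of [1] attains this rate.
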